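# Existence and Size of Finite Abstractions for Stochastic Lur'e Games: An Analysis via Invariant Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discrete-time stochastic games with one scalar nonlinearity have discrete abstractions under $(\epsilon,\delta)$-approximate probabilistic relations for all $\epsilon,\delta>0$. Precision is measured on the full state. The noise is Gaussian and may be degenerate, but must act directly on the argument of the nonlinearity. The answer is governed by the invariant zeros from the control input and the noise, taken together, to that argument. If they all lie in the open unit disc, which is the generic case, abstractions exist for every locally bounded measurable nonlinearity, with no slope restriction. Otherwise, for stabilizable games without zeros on the unit circle and for nonlinearities such as $a\sin(\cdot)$, we find a sharp threshold. Below it, abstractions exist. Above it, every sufficiently precise abstraction has size exponential in the time horizon. Our abstractions are finite when the linear part is stable and the nonlinearity is bounded. For scalar noise, and under further nondegeneracy conditions, their worst-case size is $\delta^{-n_B}$ up to logarithmic factors, where $n_B$ counts the unstable zeros of the control channel. This exponent is optimal among stationary abstractions that represent the control inputs.

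## 1. Introduction

**Motivation.** Zhong, Lavaei, Zamani and Caccamo [1] synthesize controllers for stochastic games by solving a finite game and refining the solution through an $(\epsilon,\delta)$-approximate probabilistic relation. They construct such relations for Lur'e games, whose dynamics are linear apart from a term $E\varphi(Fx)$. Their construction needs bounds on the slopes of $\varphi$, and a quadratic form that contracts for all these slopes.

When no such form exists, the failure may be due to the quadratic relation, the interface, the coupling of the noises, or the game itself. This raises a question that does not seem to have been studied. Which Lur'e games have arbitrarily precise abstractions at all, and is the slope restriction needed?

**Related Works.** Approximate probabilistic relations were introduced in [2]. For Lur'e dynamics, [1] and [3] give sufficient conditions based on slope bounds and shared noise. The coupling compensator of van Huijgevoort and Haesaert [4] uses a shift of the noise as an additional input, and [5] extends it to nonlinear systems through piecewise-affine approximation. These are the closest constructions to ours. They also give sufficient matrix inequalities, and do not characterize existence.

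Grid-based error bounds need a regular transition density [6] or, for partially degenerate noise, Lipschitz dynamics [7]. The recent optimality theorem for set-valued abstractions [8] assumes both a bounded density and Lipschitz dynamics. On the negative side, an unstable deterministic system need not have a countable approximately bisimilar model [9], and [10] derives rate–distortion bounds on abstraction size. The obstruction found here occurs even in stable games whose linearizations are all controllable.

Our proofs borrow several ideas. Shifting degenerate noise to synchronize two trajectories is the asymptotic coupling method [11], and shifts that depend on the noise itself appear in [12]. Lemma 3.1 is standard geometric control [13]. The norms in Definition 3.3 and Lemma B.3 are modeled on those for switched and gain-scheduled systems [14, 15].

**Contributions.** We assume throughout that the noise acts directly on $Fx$ and that precision is measured on the full state.

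(i) If the system from control and noise to $Fx$ has no unstable zeros, abstractions exist for every locally bounded Borel $\varphi$ (Theorem 4.1). This condition is generic already with one control input and one noise channel.

(ii) If there are unstable zeros, a radius $\rho$ separates existence ($\rho<1$) from exponential growth in the horizon ($\rho>1$). Theorem 4.2 proves this for stabilizable games, under regularity conditions on $\varphi'$. The negative part needs a periodic $\varphi'$ and no zeros on the unit circle. Under the same conditions on the matrices, Corollary 4.3 determines exactly when every uniformly continuous $\varphi$ is admissible.

(iii) For stable games with scalar noise, Theorem 5.1 gives, under nondegeneracy conditions, the exact exponent of $1/\delta$ in the worst-case number of states.

As a by-product, we show that the stabilizability test in [1, Corollary 4.7] is not sufficient as stated.

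**Organization.** Section 2 formulates the problem and Section 3 introduces the zero dynamics. Sections 4 and 5 treat existence and size. Section 6 solves an example and compares the results with [1], and Section 7 concludes. The proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notations

We write $|\cdot|$ for the Euclidean and operator norms and for cardinality, and $\mathcal N(\tau,\sigma^2)$ for the normal law. A matrix is *Schur* if its spectrum lies in the open unit disc. A function *has slopes in* $I=[\underline b,\bar b]$ if all its difference quotients lie in $I$. We always take $\underline b<\bar b$.

### 2.2. Stochastic Lur'e Games

We consider the games of [1, Section 4]:
$$x(k+1)=f(x(k))+Bu(k)+Dw(k)+R\varsigma(k),\qquad f(x):=Ax+E\varphi(Fx).\tag{2.1}$$
Here $x\in\mathbb R^s$, $E\in\mathbb R^{s\times1}$ and $F\in\mathbb R^{1\times s}$. Player I chooses $u$ in a compact set $U\subset\mathbb R^m$, $m\ge1$, with nonempty interior. Player II then chooses $w$ in a nonempty compact set $W$. The $\varsigma(k)$ are independent standard Gaussian vectors in $\mathbb R^d$. The initial set $X_0$ is nonempty and bounded, and $T(\cdot\,|\,x,u,w)$ is the transition kernel.

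**Assumption 2.1.** Throughout, $\varphi:\mathbb R\to\mathbb R$ is Borel and locally bounded, and $\sigma:=|FR|>0$.

We call the game *confined* if $A$ is Schur and $\varphi$ is bounded.

**Running example.** Let
$$A=\begin{bmatrix}0&-2&1\\2&0&0\\4&0&0\end{bmatrix},\quad B=D=F^T=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad E=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad R=\begin{bmatrix}\nu\\0\\1\end{bmatrix},$$
with a parameter $\nu\in\mathbb R$. Since $A^3=0$, the game is confined for every bounded $\varphi$. For $\nu=0$ the noise enters through the actuator.

### 2.3. Approximate Probabilistic Relations

The next definition follows [1, Definition 3.2 and (3.1)]. We let the relation depend on time, which strengthens the negative results.

**Definition 2.2.** Let $H\in\{1,2,\dots\}\cup\{\infty\}$. An *$(\epsilon,\delta)$-abstraction over the horizon $H$* is a game with a countable state set $\hat X$, nonempty finite input sets $\hat U,\hat W$, a kernel $\hat T$ and an output map $\hat y:\hat X\to\mathbb R^s$. It comes with a Borel map $\Pi_w:W\to\hat W$ and Borel relations $\mathscr R_k\subseteq\mathbb R^s\times\hat X$ such that:

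(i) $|x-\hat y(\hat x)|\le\epsilon$ for all $(x,\hat x)\in\mathscr R_k$.

(ii) For $k<H$ and $(x,\hat x)\in\mathscr R_k$, every $\hat u\in\hat U$ is *matched* by some $u\in U$. This means that, for all $w\in W$, the laws $T(\cdot\,|\,x,u,w)$ and $\hat T(\cdot\,|\,\hat x,\hat u,\Pi_w(w))$ have a coupling that gives $\mathscr R_{k+1}$ mass at least $1-\delta$.

(iii) Every $x_0\in X_0$ is related by $\mathscr R_0$ to some abstract state.

Such an abstraction may offer Player I very few choices. Our positive results therefore provide more.

**Definition 2.3.** Fix a nonempty compact set $U'\subset\operatorname{int}U$. An abstraction is *faithful* if $H=\infty$, all $\mathscr R_k$ equal one relation $\mathscr R$, and:

(iv) at every related pair, every $u\in U'$ matches some $\hat u\in\hat U$.

A faithful abstraction is *regular* if, in addition:

(v) the matches and couplings can be chosen Borel, and so that $\mathscr R$ has probability at least $1-\delta$ conditionally on each abstract successor;

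(vi) each $\hat T(\cdot\,|\,\hat x,\hat u,\hat w)$ has finite support, and finitely many states suffice in (iii).

The game is *abstractable* if it has a regular $(\epsilon,\delta)$-abstraction for every such $U'$ and all $\epsilon,\delta\in(0,1)$.

Condition (v) is [1, Assumption 5.2], on which the Bellman operators of [1] rely. By (vi), synthesis over any finite horizon involves finitely many states.

**Remark 2.4.** As in the construction of [1], the relation bounds the whole state error and $\hat w$ depends only on $w$. Our lower bounds use both features. They do not apply to abstractions in which an adversary resolves the discretization error, such as those of [8]. An absorbing state related to nothing is allowed, and entering it counts toward $\delta$.

**Problem 2.5.** Determine which games (2.1) are abstractable, and how many states their abstractions need.

## 3. Unstable Zero Dynamics

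Let $G$ be a matrix with $s$ rows and $FG\ne0$. A *zero* of $(A,G,F)$ is a number $\lambda\in\mathbb C$ with
$$\operatorname{rank}\begin{bmatrix}A-\lambda I_s&G\\F&0\end{bmatrix}<s+1.$$
It is *unstable* if $|\lambda|\ge1$.

Choose $r\in\operatorname{im}G$ with $Fr=1$, and put $P:=I_s-rF$. Let $\mathcal V$ be the sum of the controllable subspace of $(AP,G)$ and the generalized eigenspace of $AP$ for $|\lambda|<1$. Let $N\in\mathbb R^{n\times s}$ be surjective with kernel $\mathcal V$, and define $Z,g,h$ by
$$NAP=ZN,\qquad g:=NAr,\qquad h:=NE.$$

**Lemma 3.1.**

(a) One has $NG=0$ and $NA=ZN+gF$, and $\mathcal V$ does not depend on $r$.

(b) For $|\lambda|\ge1$, a complex row vector $p$ satisfies $pG=0$ and $p(A-\lambda I_s)\in\mathbb CF$ if and only if $p=qN$ with $qZ=\lambda q$. The eigenvalues of $Z$ are exactly the unstable zeros.

(c) For some $K$, the matrix $AP(I_s+GK)$ leaves $\mathcal V$ invariant and is Schur on it.

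The proof is given in Appendix A. We call $n$ the number of unstable zeros. From now on, $n,N,Z,g,h$ refer to $G=[B\ R]$, and a subscript $B$ marks the same objects for $G=B$. Put
$$\Gamma(t):=gt+h\varphi(t),\qquad g_b:=g+bh .$$
By Lemma 3.1,
$$Nx(k+1)=ZNx(k)+\Gamma(Fx(k))+NDw(k).\tag{3.1}$$

Suppose that two trajectories with the same $w$ differ by $\xi$ in $Nx$ and by $z$ in $Fx$. Their next difference in $Nx$ is then $Z\xi+g_bz$, where $b$ is a slope of $\varphi$. A coupling of the noises can choose $z$ after seeing $b$. This motivates Definition 3.3 below.

**Assumption 3.2.** The pair $(A,[B\ R\ E])$ is stabilizable.

Under this assumption $(Z,[g\ h])$ is controllable. Indeed, if $qZ=\lambda q$ and $qg=qh=0$, then $p=qN$ satisfies $pA=\lambda p$ and $p[B\ R\ E]=0$, so $q=0$.

**Definition 3.3.** Let $n\ge1$ and let Assumption 3.2 hold. The *scheduled radius* of a slope interval $I$ is
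$$\rho(I):=\inf_V\ \sup_{b\in I,\ g_b\ne0}\ \max_{V(\xi)=1}\ \min_{z\in\mathbb R}V(Z\xi+g_bz),$$
where $V$ ranges over all norms on $\mathbb R^n$.

If $g$ and $h$ are linearly dependent, as they are for $n=1$, the input direction is fixed. A deadbeat gain then gives $\rho(I)=0$.

**Running example (continued).** For $G=B$ one finds
$$N_B=[I_2\ 0],\qquad Z_B=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\qquad g_B=\begin{bmatrix}1\\0\end{bmatrix},\qquad h_B=\begin{bmatrix}0\\1\end{bmatrix}.$$
If $\nu=0$, these are also $N,Z,g,h$. If $\nu\ne0$, the vectors $p=[1\ \pm i\ \ 0]$ of Lemma 3.1(b) do not annihilate $R$, so $n=0$.

## 4. Existence of Abstractions

### 4.1. Games without Unstable Zeros

**Theorem 4.1.** If $(A,[B\ R],F)$ has no unstable zeros, the game is abstractable for every locally bounded Borel $\varphi$. If the game is also confined, the abstraction can be chosen finite, with
$$|\hat X|\le C\left(\frac{\log(e/\delta)}{\min\{\epsilon,\delta\}}\right)^{s+1}.\tag{4.1}$$
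The constant $C$ is independent of $\epsilon,\delta$ and depends on $\varphi$ only through $\sup|\varphi|$.

In the construction, the abstract state stores rounded values of both $x$ and $f(x)$. A small shift of the noise makes the two games evaluate $\varphi$ at exactly the same point. The remaining error obeys linear dynamics, which can be stabilized when $n=0$.

The hypothesis is generic. With $r=RR^TF^T/\sigma^2$, it holds whenever $(AP,[B\ R])$ is controllable, and this fails only on an algebraic set of data. That set is proper. To see this, let $A$ be the shift $e_1\mapsto\dots\mapsto e_s\mapsto0$, and take $F=e_s^T$, $B=[e_1\ 0]$ and $R=[e_s\ 0]$.

### 4.2. The Slope Threshold

**Theorem 4.2.** Let $n\ge1$, let Assumption 3.2 hold, and let $\varphi$ have slopes in $I$.

(i) If $\rho(I)<1$, the game is abstractable in each of the following cases:

- (a) $\varphi'$ exists and is uniformly continuous, and $g_b\ne0$ for all $b\in I$;
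- (b) $g+h\varphi'(t)\ne0$ for almost all $t$, and either $\varphi'$ is periodic or the game is confined.

For a confined game the abstraction can be chosen finite, and in case (a) it satisfies a bound of the form (4.1).

(ii) Suppose that $\rho(I)>1$, that no zero lies on the unit circle, and that $\varphi'$ is continuous and periodic with range $I$. Then there are $\epsilon_0,\delta_0,c>0$ and $\kappa>1$ such that, for $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, every $(\epsilon,\delta)$-abstraction over a finite horizon $H$ has
$$|\hat X|\ge c\,\kappa^H/\epsilon .\tag{4.2}$$
For such $\epsilon,\delta$ there is no abstraction over $H=\infty$, even a countably infinite one.

### 4.3. Removing the Slope Restriction

**Corollary 4.3.** Let Assumption 3.2 hold and let $(A,[B\ R],F)$ have no zero on the unit circle. The game is abstractable for every uniformly continuous $\varphi$ if and only if $E\in\mathcal V$. If $E\notin\mathcal V$, the conclusions of Theorem 4.2(ii) hold for some smooth periodic $\varphi$.

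The results of this section are proved in Appendix B.

## 5. Size of Abstractions

Theorem 4.1 removes the slope restriction at the price of a positive $\delta$. The next result shows that this price is set by the unstable zeros of the control channel alone.

**Theorem 5.1.** Let $A$ be Schur, let $FB\ne0$, and let $(A,[B\ R],F)$ have no unstable zeros. Let $n_B$ be the number of unstable zeros of $(A,B,F)$.

(i) Fix a bounded Borel $\varphi$, a set $U'$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for every $\delta\in(0,1)$, some regular $(\epsilon,\delta)$-abstraction has
$$|\hat X|\le C\,\delta^{-n_B}\log^{2s}(e/\delta).$$

(ii) Suppose also that $d=1$, that $(A,R)$ is controllable, that $(A,B,F)$ has no zero on the unit circle, and that $h_B\ne0$. Then there are a periodic Lipschitz $\varphi$ and $\epsilon_0,\delta_0,c>0$ such that every faithful $(\epsilon,\delta)$-abstraction with $\epsilon\le\epsilon_0$ and $0<\delta\le\delta_0$ has
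$$|\hat X|\ge c\,\delta^{-n_B}.$$
No faithful abstraction exists for $\epsilon\le\epsilon_0$ and $\delta=0$.

The proof is given in Appendix C. Both bounds count states. The input grids in (i) are also refined as $\delta$ decreases.

## 6. Case Study

### 6.1. Running Example (continued)

Let $\nu=0$ and $\varphi=a\sin$ with $a>0$. We claim that
$$\rho([-a,a])=2\min\{a,1\}.\tag{6.1}$$
The annihilator of $g_b=(1,b)$ is spanned by $(-b,1)$, which $Z^T$ maps to $2(1,b)$. Passing to dual norms $V^*$ therefore gives
$$\rho([-a,a])=\inf_{V^*}\max_{|b|\le a}\frac{2V^*(1,b)}{V^*(-b,1)}.$$
The Euclidean norm gives the upper bound $2$. The norms $\vartheta|p_1|+|p_2|$ with $\vartheta\downarrow0$ give the upper bound $2a$.

Conversely, put $c=\min\{a,1\}$. Each of $(\pm c,1)$ is a combination of $(1,c)$ and $(1,-c)$ whose coefficients have absolute values summing to $1/c$. Choosing $b=\pm c$ with the larger value of $V^*(1,b)$ makes the ratio at least $2c$. This proves (6.1).

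Hence the threshold is $a=1/2$. For $a<1/2$ and fixed $\epsilon$, a failure probability $\delta$ of order $1/H$ costs polynomially many states in $H$. For $a>1/2$, even fixed small $\epsilon$ and $\delta$ cost exponentially many.

If $\nu\ne0$, however small, the threshold disappears, and Theorem 4.1 covers every amplitude as well as relays and quantizers. Moreover, $(A,R)$ is controllable, so Theorem 5.1 applies with $n_B=2$. For fixed small $\epsilon$, the worst-case size of a faithful abstraction is $\delta^{-2}$ up to logarithmic factors.

### 6.2. Comparison with Results in [1]

The conditions of [1, Definition 4.4] require $M\succ0$, $\kappa\le1$ and gains $K,L$ such that $A_b:=A+BK+b(BL+EF)$ satisfies $A_b^TMA_b\preceq\kappa M$ at both ends of $I$. By convexity, the inequality then holds on all of $I$. Since $NA_be=ZNe+g_bFe$, the quotient norm
$$V(\xi):=\min\{\sqrt{e^TMe}:Ne=\xi\}$$
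shows that $\rho(I)\le\sqrt\kappa$.

Corollary 4.7 of [1] states that these conditions are feasible whenever $(A+bEF,B)$ is stabilizable for $b\in\{\underline b,0,\bar b\}$. In the running example this pair is controllable for every real $b$, because its controllability matrix has determinant $2+2b^2$. Yet (6.1) shows that the conditions are infeasible for $a>1/2$. Stabilizability of the separate pairs does not provide a common $M$, and for $\nu=0$ no other relation can replace it. This does not affect results of [1] that assume the matrix inequalities themselves.

The test is not necessary for abstractability either. If $n=1$ and Assumption 3.2 holds, Theorem 4.2(i)(b) covers $a\sin$ for every $a>0$. This includes the case $g_a=0$, in which $(A+aEF,B)$ is not stabilizable.

## 7. Conclusions

When the noise acts on the argument of the nonlinearity, slope restrictions are generically unnecessary for the existence of $(\epsilon,\delta)$-abstractions. The obstructions we found come from unstable zeros shared by the control and the noise. Unstable zeros of the control channel alone affect the size instead. We have not treated the case $FR=0$, the boundary case $\rho=1$, or lower bounds in the presence of zeros on the unit circle. We also give no general algorithm for computing $\rho$.

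## Appendix A. Proof of Statements: Section 3

**Proof of Lemma 3.1:** The subspace $\mathcal V$ is $AP$-invariant and contains $\operatorname{im}G$ and the stable eigenspace. So $Z$ is well defined, has no eigenvalue in the open unit disc, and $NG=0$. Moreover,
$$NA=NAP+NArF=ZN+gF.$$
For another choice $r'$, this identity gives $NAP'=ZN$. Hence $\mathcal V'\subseteq\ker N=\mathcal V$, and equality follows by symmetry. This proves (a).

Suppose that $pG=0$ and $p(A-\lambda I_s)\in\mathbb CF$. Multiplying by $P$ and using $pr=0$ and $FP=0$ gives $pAP=\lambda p$. If $|\lambda|\ge1$, then $p$ annihilates $\mathcal V$, so $p=qN$ with $qZ=\lambda q$. The converse follows from (a). Since $F\ne0$, a nonzero such $p$ exists exactly when $\lambda$ is a zero. This proves (b).

The pair $(AP|_{\mathcal V},G)$ is stabilizable by the definition of $\mathcal V$. A left eigenvector with nonzero eigenvalue annihilates $APG$ only if it annihilates $G$. By the Hautus test, $(AP|_{\mathcal V},APG)$ is stabilizable, which is (c). ∎

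## Appendix B. Proof of Statements: Section 4

### B.1. Construction of the Abstraction

Fix $U'$ and $\epsilon,\delta\in(0,1)$, and put $d_U:=\operatorname{dist}(U',\mathbb R^m\setminus U)$. Let $\gamma$ be the law of $\varsigma$. Choose $c_\delta\ge1$ with $\gamma\{|\varsigma|>c_\delta\}\le\delta/4$ and $c_\delta=O(\sqrt{\log(e/\delta)})$.

Let $\mathcal X\supseteq X_0$ be the set of points reachable from $X_0$ by steps
$$x\mapsto f(x)+v+Bu+Dw+R\varsigma,\qquad |v|\le1,\ u\in U,\ w\in W,\ |\varsigma|\le c_\delta .$$
For a confined game, $\mathcal X$ lies in a ball of radius $O(c_\delta)$.

Let $q_1,q_2$ be roundings to lattices in $\mathbb R^s$ with error at most $1$. Put $q(x):=(q_1(x),q_2(f(x)))$ and $\hat X:=q(\mathcal X)$. An abstract state is thus a pair $(\hat y,\hat m)$, whose output is $\hat y$. For a compact set $\mathcal E\subset\mathbb R^s$ define
$$\mathscr R:=\{(x,(\hat y,\hat m)):\ |x-\hat y|\le\epsilon,\ f(x)-\hat m\in\mathcal E\}.$$

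**Lemma B.1.** Suppose there are a matrix $K_1$, a number $\eta>0$, and countably many Borel sets $J_i\subseteq\mathbb R$ at mutual distances at least $d_0>0$, with the following properties.

(H1) $(x,q(x))\in\mathscr R$ for all $x$, and $|K_1\mu|\le d_U/3$ for all $\mu\in\mathcal E$.

(H2) $\mathcal N(\tau,\sigma^2)(\bigcup_iJ_i)\ge1-\delta/4$ for all $\tau\in F\mathcal X$.

(H3) For $\mu\in\mathcal E$ and $|e_*|\le(|B|+|D|)\eta$ there are vectors $\Delta_i\in\mathbb R^d$, Borel in $(\mu,e_*)$, with $|\Delta_i|\le\delta/(4c_\delta)$. The vectors $e_i:=\mu+BK_1\mu+e_*+R\Delta_i$ satisfy $|Fe_i|<d_0/2$, and $(\tilde x+e_i,q(\tilde x))\in\mathscr R$ whenever $F\tilde x\in J_i$.

Then there is a regular $(\epsilon,\delta)$-abstraction with state set $\hat X$.

**Proof:** Let $\hat U$ be a finite $\eta$-dense subset of the closed $d_U/3$-neighborhood of $U'$. Let $\hat W$ be a finite $\eta$-dense subset of $W$, and let $\Pi_w$ be a Borel nearest-point map. Given $(\hat y,\hat m)$, $\hat u$ and $\hat w$, put
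$$\tilde x(\hat\varsigma):=\hat m+B\hat u+D\hat w+R\hat\varsigma,\qquad \mathcal G_i:=\{|\hat\varsigma|\le c_\delta,\ F\tilde x(\hat\varsigma)\in J_i\},\qquad\mathcal G:=\bigcup_i\mathcal G_i.$$
Since $\tilde x(0)\in\mathcal X$, (H2) gives $\gamma(\mathcal G)\ge1-\delta/2$. Let $\hat\gamma:=\gamma(\cdot\,|\,\mathcal G)$, and let $\hat T$ be the law of $q(\tilde x(\hat\varsigma))$ under $\hat\gamma$. Its support lies in $\hat X$ and is finite because $f$ is locally bounded. The set $q(X_0)$ is finite for the same reason. With (H1), this gives (i), (iii) and (vi).

Let $(x,(\hat y,\hat m))\in\mathscr R$ and $\mu:=f(x)-\hat m$. We show that $u$ matches $\hat u$ whenever $|u-\hat u-K_1\mu|\le\eta$. By (H1) and the choice of $\hat U$, this gives (ii), with $u=\hat u+K_1\mu$, and (iv).

For $w\in W$ put $\hat w=\Pi_w(w)$ and $e_*:=B(u-\hat u-K_1\mu)+D(w-\hat w)$. Define $\Psi(\hat\varsigma):=\hat\varsigma+\Delta_i$ on $\mathcal G_i$. The successor of $x$ under the noise $\Psi(\hat\varsigma)$ is $\tilde x(\hat\varsigma)+e_i$, which is related to the abstract successor. Its $F$-value is at distance less than $d_0/2$ from $J_i$, so the sets $\Psi(\mathcal G_i)$ are disjoint. Thus $\Psi$ is injective and preserves volume.

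The Gaussian density $\phi$ satisfies, on $\mathcal G_i$,
$$\phi(\Psi(\hat\varsigma))/\phi(\hat\varsigma)\ge\exp(-c_\delta|\Delta_i|-|\Delta_i|^2/2)\ge1-\delta/2.$$
Therefore $\gamma\ge(1-\delta/2)^2\Psi_*\hat\gamma\ge(1-\delta)\Psi_*\hat\gamma$. Write $\gamma=(1-\delta)\Psi_*\hat\gamma+\delta\gamma'$, where $\gamma'$ is a probability measure.

Now draw $\hat\varsigma\sim\hat\gamma$ and toss an independent coin. With probability $1-\delta$ set $\varsigma=\Psi(\hat\varsigma)$, and otherwise draw $\varsigma\sim\gamma'$. This coupling has the right marginals and is Borel in all parameters. The coin is independent of the abstract successor, which gives (v). ∎

**Lemma B.2.** Let the sets $J_i$ be as in Lemma B.1 and satisfy (H2). Suppose there are a norm $V$ on $\mathbb R^n$, numbers $\kappa\in[0,1)$, $c_0\ge0$, $\ell>0$, and Borel functions $z_i$ with $|z_i(\xi)|\le c_0V(\xi)$, such that
$$V\big(Z\xi+\Gamma(t+z_i(\xi))-\Gamma(t)\big)\le\kappa V(\xi)\quad\text{for }t\in J_i,\ c_0V(\xi)\le\ell.\tag{B.1}$$
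If $c_0=0$ or $\varphi$ is uniformly continuous, there is a regular $(\epsilon,\delta)$-abstraction. It is finite if the game is confined.

**Proof:** Take $r=R\theta$ with $FR\theta=1$. Let $K=[K_1;K_2]$ be given by Lemma 3.1(c) for $G=[B\ R]$, and put $A_*:=AP(I_s+GK)$. Let $S$ be a norm on $\mathcal V$ that $A_*$ contracts, composed with a projection onto $\mathcal V$. For some $\kappa_1<1$,
$$S(A_*\mu)\le\kappa_1S(\mu)+CV(N\mu),\qquad|\mu|\le C\big(S(\mu)+V(N\mu)\big).$$
Here and below, $C\ge1$ depends only on the matrices and the norms.

For parameters $0<\beta\le\alpha$ and $\vartheta\in(0,1]$, put
$$\mathcal E:=\{\mu:S(\mu)\le\alpha,\ V(N\mu)\le\beta\},\qquad\eta:=\vartheta\beta .$$
Let $q_1$ have step $\vartheta\alpha$. Let $q_2$ have step $\vartheta\alpha$ along $\mathcal V$ and step $\vartheta\beta$ along the kernel of the projection. The rounding error $o$ of $q_2$ then satisfies $S(o)\le C\vartheta\alpha$ and $V(No)\le C\vartheta\beta$.

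With $z_i=z_i(N\mu)$, put
$$a:=(I_s+GK)\mu+e_*,\qquad\Delta_i:=K_2\mu+\theta(z_i-Fa).$$
Then $e_i=Pa+rz_i$ and $Fe_i=z_i$. For $t=F\tilde x\in J_i$, the new error $\mu':=f(\tilde x+e_i)-q_2(f(\tilde x))$ is
$$\mu'=A_*\mu+Arz_i+E\big(\varphi(t+z_i)-\varphi(t)\big)+APe_*+o .$$
Let $\omega$ be the modulus of continuity of $\varphi$, with $\omega(0)=0$. Suppose $c_0\beta\le\ell$. Using $NA_*=ZN$ and (B.1), we obtain
$$\begin{aligned}V(N\mu')&\le\kappa\beta+C\vartheta\beta,\\ S(\mu')&\le\kappa_1\alpha+C\vartheta\alpha+C\big((1+c_0)\beta+\omega(c_0\beta)\big).\end{aligned}\tag{B.2}$$
Moreover, $|\tilde x+e_i-q_1(\tilde x)|$, $|\Delta_i|$, $|K_1\mu|$ and both rounding errors are at most $C(\alpha+c_0\beta)$.

Choose the parameters in the following order:

1. $\vartheta$ with $C\vartheta\le\min\{1-\kappa,(1-\kappa_1)/2\}$;
2. $\alpha:=\min\{\epsilon,\ \delta/(4c_\delta),\ d_U/3\}/(2C)$;
3. $\beta$ with $c_0\beta\le\min\{\ell,d_0/3\}$ and $C((1+c_0)\beta+\omega(c_0\beta))\le(1-\kappa_1)\alpha/2$.

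Then $(1+c_0)\beta\le\alpha$ and $\mu'\in\mathcal E$, so (H1) and (H3) hold. Lemma B.1 applies. For a confined game, $\mathcal X$ is bounded and $\hat X$ is finite. ∎

### B.2. Proofs of the Existence Results

**Proof of Theorem 4.1:** Apply Lemma B.2 with the single set $J_1=\mathbb R$, $z_1=0$, $c_0=\kappa=0$ and $\ell=d_0=1$. Condition (B.1) is trivial because $n=0$.

One can take $\beta$ to be a fixed multiple of $\alpha$, and no parameter depends on $\varphi$. For a confined game, the points $(x,f(x))$ with $x\in\mathcal X$ lie in a ball of radius $O(c_\delta)$ of the subspace $\{(x,Ax+Ev):x\in\mathbb R^s,\ v\in\mathbb R\}$. This subspace has dimension at most $s+1$, so the ball meets $O((c_\delta/\alpha)^{s+1})$ lattice cells. This gives (4.1). ∎

**Proof of Theorem 4.2(i):** Choose a norm $V$ whose value in Definition 3.3 is $\kappa_0<1$. For $g_b\ne0$, let $z_b(\xi)$ be the smallest minimizer of $V(Z\xi+g_bz)$, which is a Borel function of $\xi$. If $V(g_b)\ge\chi>0$, then $|z_b(\xi)|\le c_0V(\xi)$ with $c_0:=(1+\|Z\|_V)/\chi$. Given $\chi$, choose $\omega_0>0$ with $\kappa:=\kappa_0+\omega_0c_0V(h)<1$.

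It now suffices to find separated sets $J_i$ satisfying (H2), slopes $b_i\in I$ with $V(g_{b_i})\ge\chi$, and $\ell>0$ such that
$$|\varphi(t+z)-\varphi(t)-b_iz|\le\omega_0|z|\qquad(t\in J_i,\ |z|\le\ell).\tag{B.3}$$
Indeed, (B.1) then holds with $z_i=z_{b_i}$.

We use one elementary bound. If an $L$-periodic set has Lebesgue measure $\lambda$ per period, its $\mathcal N(\tau,\sigma^2)$-mass is at most $\lambda(1/L+1/\sigma)$. This holds because the $L$-periodization of a unimodal density is at most its maximum plus $1/L$.

*Case (a).* Take $\chi=\min_{b\in I}V(g_b)$. Choose $\ell$ so that $\varphi'$ changes by at most $\omega_0$ over distances up to $2\ell$. Put
$$J_i=[i\ell,(i+1)\ell-d_0],\qquad b_i=\varphi'(i\ell),\qquad d_0(1/\ell+1/\sigma)=\delta/4,\qquad i\in\mathbb Z.$$
Then (H2) and (B.3) hold. The numbers $c_0,\kappa,\ell$ do not depend on $\epsilon,\delta$, the gap $d_0$ is proportional to $\delta$, and $\varphi$ is Lipschitz. So $\beta$ can again be a fixed multiple of $\alpha$, and the count in the proof of Theorem 4.1 applies.

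*Case (b).* Let $\mathcal J$ be an open period interval of $\varphi'$. In the confined case, let it instead be a bounded open interval with $\mathcal N(\tau,\sigma^2)$-mass at least $1-\delta/8$ for all $\tau\in F\mathcal X$. We remove from $\mathcal J$ three sets, each of arbitrarily small measure.

1. Choose $\chi$ small and keep the points where $\varphi'(t)$ exists and $V(g_{\varphi'(t)})\ge\chi$. This fixes $\omega_0$.
2. Choose $\ell$ small and keep the points where $|\varphi(t+z)-\varphi(t)-\varphi'(t)z|\le\omega_0|z|/2$ for all $|z|\le\ell$.
3. Split what remains into finitely many Borel sets on each of which $\varphi'$ varies by at most $\omega_0/2$. Shrink each to a compact subset $J_i$.

Disjoint compact sets are separated, and (B.3) holds when $b_i$ is any value of $\varphi'$ on $J_i$. In the periodic case, repeat the sets periodically. If the removed measure is small enough, (H2) holds. ∎

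### B.3. Proofs of the Nonexistence Results

**Lemma B.3.** Let Assumption 3.2 hold and let $g,h$ be linearly independent. Let $\kappa>0$ be smaller than $\rho(I)$ and than the modulus of every eigenvalue of $Z$. Then some norm $V$ satisfies
$$(\mathcal TV)(\xi):=\max_{b\in I}\min_zV(Z\xi+g_bz)\ge\kappa V(\xi)\quad\text{for all }\xi.\tag{B.4}$$

**Proof:** The operator $\mathcal T$ is monotone and maps norms to seminorms. Hence
$$V_0:=|\cdot|,\qquad V_{j+1}:=\max\{|\cdot|,\ \kappa^{-1}\mathcal TV_j\}$$
is an increasing sequence of norms. Its limit $V_\infty$ is finite on a subspace $\mathcal S$ and is a norm there. Taking $z=0$ shows that $Z\xi\in\mathcal S$ implies $\xi\in\mathcal S$. Since $Z$ is invertible, $Z\mathcal S=\mathcal S$.

Let $\xi\in\mathcal S$ and $b\in I$. The sets $\{z:V_j(Z\xi+g_bz)\le\kappa V_\infty(\xi)\}$ are nonempty, compact and decreasing in $j$. So some $z$ satisfies
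$$V_\infty(Z\xi+g_bz)\le\kappa V_\infty(\xi).\tag{B.5}$$
If $g_b\in\mathcal S$ for all $b\in I$, then $g,h\in\mathcal S$, and controllability gives $\mathcal S=\mathbb R^n$. Then (B.5) gives $\rho(I)\le\kappa$, a contradiction. So $g_b\notin\mathcal S$ for some $b\in I$. For this $b$, (B.5) forces $z=0$, and $Z|_{\mathcal S}$ has norm at most $\kappa$. By the choice of $\kappa$, this means $\mathcal S=\{0\}$.

The increasing open sets $\{V_j>1\}$ therefore cover the Euclidean unit sphere, and one of them contains it. For that $j$ we have $V_j=\kappa^{-1}\mathcal TV_{j-1}\le\kappa^{-1}\mathcal TV_j$. ∎

Call two states *twins at time $k$* if $\mathscr R_k$ relates them to the same abstract state. Twins are at distance at most $2\epsilon$. Given twins at a time $k<H$, fix $\hat u$ and $w$ and take a matching input for each twin. The two couplings have the same abstract marginal. Draw the abstract successor first, and then the two concrete successors from their conditional laws. In this *glued coupling* the successors are twins with probability at least $1-2\delta$.

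**Lemma B.4.** Let $\varphi'$ be continuous and $L$-periodic, with $\Gamma'\not\equiv0$. Suppose there are a norm $V$, $\kappa>1$ and $\ell>0$ such that every $\xi$ has a point $t_\xi$ with
$$V\big(Z\xi+\Gamma(t_1)-\Gamma(t_2)\big)\ge\kappa V(\xi)\quad\text{for }t_1,t_2\in[t_\xi-2\ell,t_\xi+2\ell].\tag{B.6}$$
Then the conclusions of Theorem 4.2(ii) hold.

**Proof:** After decreasing $\ell$, there are $t_*$ and $c_1>0$ with $V(\Gamma(t_1)-\Gamma(t_2))\ge c_1|t_1-t_2|$ on $[t_*-2\ell,t_*+2\ell]$. This inequality and (B.6) are invariant under translation by $L$. There is $p_0>0$ such that every set $\Lambda(t):=[t-\ell,t+\ell]+L\mathbb Z$ has mass at least $p_0$ under every $\mathcal N(\tau,\sigma^2)$. Put
$$\epsilon_0:=\ell/(2|F|),\qquad\delta_0:=p_0/3,\qquad\zeta(x):=Nf(x)=ZNx+\Gamma(Fx).$$
The $F$-values of twins then differ by at most $\ell$.

*First step.* Take a coupling $(x',\hat x')$ from (ii) at an initial pair. The event that $(x',\hat x')\in\mathscr R_1$ and $Fx'\in\Lambda(t_*)$ has probability at least $2p_0/3$. Some abstract state carries a part $p_1>0$ of this probability, with $p_1\ge2p_0/(3|\hat X|)$ if $\hat X$ is finite.

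By (3.1), $Nx'$ is almost surely constant, and the density of $Fx'$ is less than $1/(2\sigma)$. Hence there are twins $x_1,x_2$ at time $1$ with $Nx_1=Nx_2$, $Fx_1\in\Lambda(t_*)$ and $|Fx_1-Fx_2|\ge\sigma p_1$. They satisfy $V(\zeta(x_1)-\zeta(x_2))\ge c_1\sigma p_1$.

*Growth.* Let $x_1,x_2$ be twins at a time $k<H$, and put $\xi=\zeta(x_1)-\zeta(x_2)$. In the glued coupling, $Nx_1'-Nx_2'=\xi$ almost surely, whatever the two control inputs are. Thus
$$\zeta(x_1')-\zeta(x_2')=Z\xi+\Gamma(Fx_1')-\Gamma(Fx_2').$$
With probability at least $p_0-2\delta>0$, the successors are twins and $Fx_1'\in\Lambda(t_\xi)$. By (B.6), there are twins at time $k+1$ whose $\zeta$-values differ by at least $\kappa V(\xi)$ in the norm $V$.

Since $\zeta$ is Lipschitz, induction gives $\kappa^{k-1}c_1\sigma p_1\le C\epsilon$ for every integer $1\le k\le H$. For finite $H$ this is (4.2). For $H=\infty$ it contradicts $p_1>0$. ∎

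**Proof of Theorem 4.2(ii):** Since $\rho(I)>0$, the vectors $g,h$ are independent. Since no zero lies on the unit circle, Lemma B.3 gives (B.4) with some constant $\kappa'>1$.

Fix $\kappa\in(1,\kappa')$ and let $b_\xi$ attain the maximum in (B.4). The function $(b,\xi)\mapsto\min_zV(Z\xi+g_bz)$ is uniformly continuous on $I\times\{V=1\}$, because $g_b$ stays away from $0$. So there is $\omega_0>0$, independent of $\xi$, such that
$$\min_zV(Z\xi+g_bz)\ge\kappa V(\xi)\quad\text{for }b\in I,\ |b-b_\xi|\le\omega_0 .$$
Choose $t_\xi$ with $\varphi'(t_\xi)=b_\xi$. Choose $\ell$ so that $\varphi'$ changes by at most $\omega_0$ over distances up to $2\ell$. The mean value theorem for $\varphi$ gives (B.6), and Lemma B.4 applies. ∎

**Proof of Corollary 4.3:** The condition $E\in\mathcal V$ means $h=0$. The case $n=0$ is Theorem 4.1. If $n\ge1$ and $h=0$, then $(Z,g)$ is controllable. A stabilizing linear gain $z_1$ satisfies (B.1) with $J_1=\mathbb R$ and a suitable norm, so Lemma B.2 applies.

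Now let $h\ne0$. Since $Z^{-1}$ is Schur, there are an inner-product norm $V$ and $\kappa_2>1$ with $V(Z\xi)\ge\kappa_2V(\xi)$ for all $\xi$.

If $g=-b_*h$ for some $b_*$, take a smooth, nonconstant, periodic $\varphi$ with $\varphi'=b_*$ on an interval. Then $\Gamma$ is constant on that interval and $\Gamma'\not\equiv0$, so Lemma B.4 applies.

If $g,h$ are independent, their span contains, for each $\xi$, a line orthogonal to $Z\xi$. As $a\to\infty$, the lines $\mathbb Rg_b$ with $|b|\le a$ approximate all lines of this plane uniformly. So (B.4) holds with a constant larger than $1$ for $I=[-a,a]$ and large $a$. The proof of Theorem 4.2(ii) then applies to $\varphi=a\sin$. ∎

## Appendix C. Proof of Statements: Section 5

In this appendix, $P,\mathcal V,N,Z,g,h,\Gamma$ refer to $G=B$, with $r=B\theta_B$.

**Proof of Theorem 5.1(i):** The pair $(Z,NR)$ is controllable. Otherwise, Lemma 3.1(b) would give an unstable zero of $(A,[B\ R],F)$. Since $Z$ is invertible, there is a matrix $L$ such that $Z(I_{n_B}+NRL)$ contracts some norm $V$.

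Take $K$ from Lemma 3.1(c) and $\theta$ with $FR\theta=1$. We apply Lemma B.1 with $J_1=\mathbb R$ and
$$M_*:=I_s+BK+RLN,\qquad K_1:=K-\theta_BFM_*,\qquad\Delta_1:=LN\mu-\theta Fe_* .$$
Then $e_1=PM_*\mu+(I_s-R\theta F)e_*$, so $Fe_1=0$ and the nonlinearity cancels. The matrix $A_*:=APM_*$ leaves $\mathcal V$ invariant, is Schur on it, and satisfies $NA_*=Z(I_{n_B}+NRL)N$.

Define $S,\mathcal E,\eta,q_1,q_2$ as in the proof of Lemma B.2. The new error is
$$\mu'=A_*\mu+A(I_s-R\theta F)e_*+o,$$
so (B.2) and the bounds following it hold with $c_0=0$. In addition, we now have $|\Delta_1|\le C\beta$.

We may therefore take $\alpha=\min\{\epsilon,d_U/3\}/(2C)$, which does not depend on $\delta$, and let $\beta$ be a small fixed multiple of $\delta/c_\delta$. On $\mathcal X$, the map $q_1$ takes $O(c_\delta^s)$ values and $q_2\circ f$ takes $O(c_\delta^s\beta^{-n_B})$ values. Hence $|\hat X|=O(c_\delta^{3s}\delta^{-n_B})$, which implies the claim. ∎

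**Proof of Theorem 5.1(ii):** We may assume $FR=\sigma$. Let $\varphi$ be the triangular wave of period $8$ with $\varphi(0)=0$, slope $a$ on $[0,4]$ and slope $-a$ on $[4,8]$.

*Step 1: choice of $a$.* Take a norm $V$ and $\kappa_2>1$ with $V(Z\xi)\ge\kappa_2V(\xi)$ for all $\xi$. The number $\mathsf m:=\max_{b=\pm a}V(Z\xi+g_bz)$ satisfies
$$\mathsf m\ge a|z|V(h),\qquad\mathsf m\ge V(Z\xi+gz)\ge\kappa_2V(\xi)-|z|V(g).$$
Since $h\ne0$, for all large $a$ there is $\kappa>1$ with
$$\max_{b=\pm a}V(Z\xi+g_bz)\ge\kappa V(\xi)\quad\text{for all }\xi,z.\tag{C.1}$$
Put $A_a:=A+aEF$. The controllability determinant of $(A_a,R)$ is a polynomial in $a$ that does not vanish at $0$. We fix a large $a$ at which it does not vanish.

*Step 2: twins are close.* Put $\zeta:=Nf$, and let $r_*<\infty$ be the supremum of $V(\zeta(x_1)-\zeta(x_2))$ over all twins. We claim that $r_*\le C\delta$ when $2|F|\epsilon\le1/8$ and $\delta$ is small.

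Take twins $x_1,x_2$ and put $\xi=\zeta(x_1)-\zeta(x_2)$. Write their successors in the glued coupling as $x_j'=m_j+R\varsigma_j$, with standard normal $\varsigma_j$. Since $NB=0$, we have $N(m_1-m_2)=\xi$. Put
$$t_j:=Fx_j',\qquad z:=F(m_1-m_2),\qquad v:=t_1-t_2-z=\sigma(\varsigma_1-\varsigma_2).$$
Both $t_1$ and $t_1-v$ have the law $\mathcal N(Fm_1,\sigma^2)$.

Let $\mathcal A$ be the event that the successors are twins. It has probability at least $1-2\delta$, and $|t_1-t_2|\le1/8$ on it. If $|z|>1/4$, then on $\mathcal A$ the variable $v$ has a fixed sign and $|v|>1/8$. Comparing the two equal laws on a half-line starting at $Fm_1$ gives $\mathcal N(0,\sigma^2)([0,1/8])\le2\delta$, which is false for small $\delta$. Hence $|z|\le1/4$, and $|v|\le3/8$ on $\mathcal A$.

Fix $b\in\{a,-a\}$. Choose an interval $[t_0-2,t_0+2]$ on which $\varphi$ has slope $b$, with $|t_0-Fm_1|\le4$. Let $\psi$ be the projection of $\mathbb R$ onto $[t_0-1,t_0+1]$. Then
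$$\psi(t_1)-\psi(t_1-v)=\lambda v,\qquad\lambda:=\int_0^1\mathbf 1_{[t_0-1,t_0+1]}(t_1-yv)\,dy\in[0,1].$$
The left side has mean zero and modulus at most $2$, so
$$|\mathbb E[\lambda v\mathbf 1_{\mathcal A}]|\le4\delta .$$
On $\mathcal A\cap\{|t_1-t_0|\le1/2\}$ we have $\lambda=1$. Hence, for small $\delta$, $\mathbb E[\lambda\mathbf 1_{\mathcal A}]$ is at least a positive constant that depends only on $\sigma$.

On $\mathcal A\cap\{\lambda>0\}$, both $t_1$ and $t_2$ lie in $[t_0-2,t_0+2]$. There
$$\zeta(x_1')-\zeta(x_2')=Z\xi+g_bz+(ZNR/\sigma+g_b)\,v,$$
and this vector has $V$-norm at most $r_*$. Averaging with the weight $\lambda\mathbf 1_{\mathcal A}$ and using the convexity of $V$ gives
$$V(Z\xi+g_bz)\le r_*+C\delta .$$
The number $z$ is the same for both values of $b$. By (C.1), $\kappa V(\xi)\le r_*+C\delta$. Taking the supremum over all twins gives $r_*\le C\delta/(\kappa-1)$, as claimed.

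*Step 3: counting.* Run the game from some $x_0\in X_0$ with constant inputs $u\in U'$ and $w\in W$. By faithfulness, $x(s)$ is related to some abstract state with probability at least $1-s\delta$.

Since $FR\ne0$, the noise sequences for which $Fx(1),\dots,Fx(s)$ all lie in $(0,4)$ form a nonempty open subset of $\mathbb R^s$. On this set, $\zeta(x(s))$ is an affine function of the noise, with linear part
$$NA_a\,[A_a^{s-1}R\ \cdots\ R].$$
This map is onto $\mathbb R^{n_B}$, because $(A_a,R)$ is controllable and $NA_aP=ZN$. So the law of $\zeta(x(s))$ dominates a positive multiple of Lebesgue measure on some ball. Neither the ball nor the multiple depends on the abstraction.

For small $\delta$, the closures of the sets $\{\zeta(x):(x,\hat x)\in\mathscr R\}$, $\hat x\in\hat X$, must therefore cover at least half of this ball. By Step 2, each of them has volume at most $C\delta^{n_B}$. This gives $|\hat X|\ge c\,\delta^{-n_B}$ for $\delta>0$. For $\delta=0$, each set has at most one point. Since $h\ne0$ forces $n_B\ge1$, countably many points cannot cover half of the ball. ∎
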